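\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\AP}{\mathsf{AP}}
\newcommand{\Next}{{\bigcirc}}
\newcommand{\U}{\mathbin{\mathcal{U}}}
\newcommand{\move}{\mathsf{move}}
\newcommand{\idle}{\mathsf{idle}}
\newcommand{\Seq}{\mathsf{Seq}}
\newcommand{\Test}{\mathsf{Test}}
\newcommand{\Thy}{\mathsf{Th}}
\newcommand{\Pref}{\mathsf{Pref}}
\newcommand{\In}{\mathsf{In}}
\newcommand{\Step}{\mathsf{Step}}
\newcommand{\sat}{\mathsf{sat}}
\newcommand{\run}{\mathsf{run}}
\newcommand{\st}{^{\mathrm{st}}}
\newcommand{\id}{^{\mathrm{id}}}
\newcommand{\rs}{^{\mathrm{rs}}}
\newcommand{\go}{{\triangleright}}
\newcommand{\fin}{{\dashv}}

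\title{A Linear-Time/Branching-Time Spectrum for\\
Hyperproperties of Stuttering Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Temporal logics with path variables are known to express many hyperproperties,
each by an encoding of its own. In this paper, we determine exactly which
properties they express on finitely branching systems, finite or infinite, that
are extended with visible stutter steps. A property is expressible by a
HyperCTL* formula of branching depth $k$ if and only if it is invariant under
the $k$-th iterate of trace equivalence, definable in second-order arithmetic,
and decidable in elementary time on finite systems. The levels form a strict
hierarchy that begins with HyperLTL. At the first level, visible resets can
replace the stutter steps, and so can a delayed start if formulas may use free
propositions. At the second level, a delayed start is not enough. On unmodified
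systems, finite or finitely branching, we show that HyperLTL is the
trace-invariant fragment of HyperCTL*.
\end{abstract}

\section{Introduction}

A specification language is best understood when its properties can be
described without mentioning its syntax. Kamp's theorem does this for
LTL~\cite{Kamp,GPSS}, and Otto's theorem for the polyadic
$\mu$-calculus~\cite{Otto}. Such a description settles at once which other
languages are subsumed and which extensions add something.

For \emph{hyperproperties}~\cite{CS}, which relate several executions of a
system, the standard languages descend from the logic HyperCTL of Finkbeiner,
Rabe, and S\'anchez~\cite{FRS13}. Their case for it is a series of encodings:
quantifiers over named paths can simulate knowledge, secrecy, declassification,
and bounds on leakage. When executions must be compared at different speeds,
they let the system \emph{stutter} and leave the logic unchanged. They end by
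asking for the spectrum between linear-time and branching-time hyperproperties,
and for its bearing on complexity and compositionality. Since then, the
variants HyperLTL and HyperCTL*~\cite{CFKMRS} have been compared with many other
logics~\cite{BMP,CFHH,BPS}. These comparisons give inclusions and separations,
but they do not say which properties have an encoding.

In this paper we answer that question for finitely branching systems with
stutter steps. There are three evident limits on what a formula can express. Its
meaning can be written down in second-order arithmetic. It can be checked on
finite systems in elementary time. And if its quantifiers form $k$ layers
separated by temporal operators, it cannot see more branching than $k$ rounds of
trace equivalence reveal. Our main result, Theorem~\ref{thm:main}, is that
\emph{these are the only limits}, for every $k$. Each property that respects
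them is expressed by one formula with $k$ layers, and that formula is correct on
all finitely branching systems, including those with infinitely many states. To
show that a policy is expressible, one therefore no longer needs an encoding. A
definition, an algorithm, and an invariance check suffice.

The proof describes the branching structure of a system by a language of finite
words, which a formula can query by steering stuttering paths. The language then
supplies the resources for its own analysis. If it is not regular, it defines
addition. If it is regular, it defines enough space to run any given elementary
algorithm on its minimal automaton.

We also examine the role of the stutter steps. For linear-time properties,
HyperCTL is already complete if the system can delay its start, and HyperLTL is
complete if the system can be reset. For branching-time properties, a delayed
start is too weak. Without any change to the system, completeness fails, but the
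trace-invariant HyperCTL* specifications are still exactly the HyperLTL
sentences, over finite as well as over finitely branching systems.

Section~\ref{sect:logic} recalls the logic. Section~\ref{sect:spectrum} states
the main theorem and relates it to earlier work, and
Sections~\ref{sect:arith} and~\ref{sect:complete} prove it.
Section~\ref{sect:sync} treats systems without stutter steps.
Section~\ref{sect:apps} gives applications, and Section~\ref{sect:concl} lists
open problems.

\section{HyperCTL}\label{sect:logic}

\subsection{Preliminaries: Kripke structures}

We fix a finite nonempty set $\AP$ of atomic propositions and put
$\Sigma=2^{\AP}$. A \emph{system} is a Kripke structure
$K=(S,s_0,\delta,\AP,L)$ with countably many states and labeling
$L:S\to\Sigma$, in which every successor set $\delta(s)$ is \emph{finite} and
nonempty. Paths are infinite unless we say otherwise, and a \emph{trace} is the
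label sequence of a path from $s_0$. A system is \emph{deterministic} if distinct
successors of a state have distinct labels.

A \emph{property} is a class of systems closed under isomorphism. We code
systems by subsets of $\N$ in the usual way. A property is \emph{analytical} if
the codes of its members are defined by a formula of second-order arithmetic
without parameters. It is \emph{elementary} if membership of \emph{finite}
systems is decidable in time bounded by a tower of exponentials of fixed height.

The \emph{stuttering extension} $K\st$ is the construction
of~\cite[Appendix~A]{FRS13}. Its states are $S\times\{0,1\}$, with initial state
$(s_0,0)$. The successors of $(s,b)$ are $(s,0)$ and all $(s',1)$ with
$s'\in\delta(s)$. The label of $(s,b)$ is $L(s)$, together with a new proposition
$\move$ if $b=1$.

\subsection{Syntax}

The formulas of HyperCTL are given by
\[
\varphi ::= a_\pi \mid \neg\varphi \mid \varphi\vee\varphi \mid \Next\varphi
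\mid \varphi\U\varphi \mid \exists\pi.\,\varphi ,
\]
where $a$ is a proposition and $\pi$ a path variable. We use the customary
abbreviations, including $\forall$, $\Diamond$, and $\Box$. For $a\in\Sigma$, the
formula $[a]_\pi$ says that the propositions of $\AP$ true on $\pi$ are exactly
those in $a$. A \emph{specification} is a Boolean combination of closed formulas
that begin with a quantifier.

Following~\cite{FRS13}, a formula may mention \emph{free propositions}, which do
not occur in the structure. \emph{HyperCTL*} is the fragment without free
propositions, and \emph{HyperLTL} consists of its prenex
sentences~\cite{CFKMRS}.

\begin{definition}[Branching Depth]
Let $T_0$ be the set of quantifier-free formulas. Let $Q_{k+1}$ be the closure of
$T_k$ under Boolean connectives and path quantifiers, and let $T_{k+1}$ be the
closure of $Q_{k+1}$ under Boolean connectives and temporal operators. A
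specification has \emph{branching depth $k$} if it belongs to $Q_k$.
\end{definition}

The classes increase with $k$. They do not restrict quantifier alternation.

\subsection{Semantics}

A formula is evaluated at a time $i$, initially $0$, and all bound paths advance
together. The atom $a_\pi$ holds if $a$ is true on $\pi$ at time $i$, and $\Next$
and $\U$ have their LTL meaning. The \emph{current state} is the state at time
$i$ of the most recently bound path, or the initial state if no path is bound.
The quantifier $\exists\pi$ chooses a path that starts in the current state at
time $i$, together with arbitrary values of the free propositions at each of its
positions.

For each fixed HyperCTL* specification, model checking of finite structures
takes elementary time~\cite{FRS13,FRS15}. The same holds with free propositions:
take the product with the complete graph on their valuations, and replace each
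free $q_\pi$ by $\Next q_\pi$.

\subsection{Examples}

Write $\pi=_P\pi'$ for $\Box\bigwedge_{a\in P}(a_\pi\leftrightarrow a_{\pi'})$.
The requirement that the public inputs $I$ determine the outputs $O$ is
$\forall\pi.\forall\pi'.\ \pi=_I\pi'\to\pi=_O\pi'$, which has branching depth $1$.
The specification
\[
\exists\pi.\ \Box\,\exists\pi'.\ \neg(\pi=_{\AP}\pi')
\]
has branching depth $2$. By K\"onig's lemma, it says that the system has
infinitely many traces. Thus a formula may use branching although the property it
defines depends only on the traces.

\section{Linear and Branching Time}\label{sect:spectrum}

\subsection{The spectrum}

We iterate trace equivalence by using the classes of one round as the labels of
the next. The states compared may belong to different systems.

\begin{definition}
Let $s\equiv_0t$ if $s$ and $t$ have the same label. Let $\Seq_k(s)$ be the set of
sequences of $\equiv_k$-classes along the paths from $s$, and let
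$s\equiv_{k+1}t$ if $\Seq_k(s)=\Seq_k(t)$. Systems are compared by their initial
states.
\end{definition}

The relation $\equiv_1$ is trace equivalence, $\equiv_{k+1}$ refines $\equiv_k$,
and bisimilar states are $\equiv_k$-equivalent for every $k$. These relations
are a variant of the nested equivalences of Hennessy and Milner~\cite{HM}, in
which the class is recorded at every position of a path. The analogues of
failure, ready-trace, and possible-futures equivalence~\cite{vG} are all refined
by~$\equiv_2$.

\begin{theorem}\label{thm:main}
Let $k\geq1$. For a property $P$ of finitely branching systems, the following are
equivalent.
\begin{enumerate}
\item[(a)] There is a HyperCTL specification $\varphi$ of branching depth $k$ such
that, for every system $K$, we have $K\in P$ iff $K\st\models\varphi$.
\item[(b)] There is such a specification in HyperCTL*, and in HyperLTL if $k=1$.
\item[(c)] $P$ is invariant under $\equiv_k$, analytical, and elementary.
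\end{enumerate}
\end{theorem}

The substance of the theorem is that (c) implies (a), which we prove in
Section~\ref{sect:complete}. We deal with the other implications here.

\begin{proof}[Proof that (a) and (b) are equivalent]
On a path of $K\st$ that starts at time $i$, the values of $\move$ at times
$i+1,i+2,\dots$ are arbitrary. For each quantifier $\exists\pi$ and each free
proposition $q$, insert a quantifier $\exists\pi_q$ immediately before
$\exists\pi$, and replace $q_\pi$ by $\Next\move_{\pi_q}$. This changes neither
the current state nor the branching depth. At depth $1$, all quantifiers are
evaluated in the initial state at time $0$, so they can be moved to the front.
The converse is trivial.
\end{proof}

\begin{proof}[Proof that (a) implies (c)]
Paths can be coded by sets of numbers, so $P$ is analytical. It is elementary by
the model checking algorithm.

For invariance, fix the values of all propositions on the bound paths from the
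present time on. We claim that the truth of a formula is then determined
\begin{itemize}
\item for $T_j$, by the sequence of $\equiv_j$-classes on the most recent path;
\item for $Q_{j+1}$, by that sequence and the $\equiv_{j+1}$-class of the current
state, and by the latter alone if the formula begins with a quantifier.
\end{itemize}
This follows by induction, and only the case $\exists\pi.\psi$ needs an argument.
If two current states satisfy $s\equiv_{j+1}t$, a witness from $s$ is matched by a
path from $t$ with the same $\equiv_j$-classes, and hence the same labels. We give
it the same free propositions. The current states are still $s$ and $t$, so the
induction hypothesis applies to $\psi$. Thus specifications of depth $k$ are
invariant under $\equiv_k$.

Finally, $s\equiv_kt$ implies $(s,b)\equiv_k(t,b)$, by induction on $k$. A path
from $(s,b)$ follows a path from $s$, or a prefix of one, with some pattern of
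stutter steps. Match that path by a path from $t$ with the same
$\equiv_{k-1}$-classes, and apply the same pattern.
\end{proof}

\subsection{Related logics}

\paragraph*{Hyperlogics}
The encodings of asynchronous knowledge and observational determinism
in~\cite{FRS13} are the starting point of Theorem~\ref{thm:main}. Baumeister et
al.~\cite{BCBFS} use a stuttering construction to reduce a fragment of
asynchronous HyperLTL to HyperLTL. Known inexpressibility results, such as that
for knowledge in HyperCTL*~\cite{BMP}, concern unmodified systems. Second-order
arithmetic has appeared as the complexity of decision problems, for instance of
finitely branching satisfiability for HyperCTL*~\cite{FKTZ} and of model checking
asynchronous HyperLTL~\cite{RZ}. Such reductions design a system that carries
arithmetic, whereas we must find arithmetic in whatever system is given.
Kontinen and Sandstr\"om~\cite{KS} compare team logics for hyperproperties with
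definability in third-order arithmetic.

\paragraph*{Descriptive complexity}
Otto~\cite{Otto} captures bisimulation-invariant polynomial time. Higher-order
fixpoint logics capture the bisimulation-invariant exponential time and space
hierarchies; see~\cite{BKL}. These results concern finite structures. The logic
studied here has neither fixpoint operators nor higher types.

\paragraph*{Extensions of monadic logic}
Zetzsche, Kuske, and Lohrey~\cite{ZKL} show that any non-regular language
generates the arithmetical hierarchy under Boolean operations and rational
transductions. We take from them the idea of extracting arithmetic from the
Myhill--Nerode equivalence. Boja\'nczyk et al.~\cite{BKSZ} prove an
undecidability counterpart for $\omega$-languages with a neutral letter, and
B\`es~\cite{Bes} defines addition from any cardinality relation that is not
already definable. In all three settings the added predicate can skip positions.
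Lemma~\ref{lem:add} does without this, which is needed in
Section~\ref{sect:sync}. The counters in Lemma~\ref{lem:ruler} are Stockmeyer's
yardsticks~\cite{Stock,SVW}.

\section{Arithmetic from a Language}\label{sect:arith}

Let $\Gamma$ be a finite alphabet with at least two letters. We use monadic
second-order logic (MSO) over $(\N,<)$. A \emph{word variable} $X$ ranges over
$\Gamma^\omega$ and abbreviates a tuple of set variables. We write $X[x,y)$ for
the factor at positions $x,\dots,y-1$. The logic MSO[$\In$] has an additional
atom, which is interpreted by a language $M\subseteq\Gamma^*$:
\[
\In(X,x,y)\quad\text{iff}\quad x\leq y\text{ and }X[x,y)\in M .
\]
We write $M\models\Phi$ if the sentence $\Phi$ holds under this interpretation.
None of the formulas in this section depends on $M$.

\begin{theorem}\label{thm:mso}
Let $\mathcal M$ be a class of languages over $\Gamma$ that is definable in
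second-order arithmetic. Suppose it is decidable in elementary time whether the
language of a given deterministic finite automaton (DFA) belongs to $\mathcal M$.
Then there is an \textup{MSO[$\In$]} sentence $\Phi$ such that
$M\in\mathcal M$ iff $M\models\Phi$, for every $M\subseteq\Gamma^*$.
\end{theorem}

Write $u\sim v$ if $uw\in M\Leftrightarrow vw\in M$ for all words $w$, and
$u\sim_mv$ if this holds for all $w$ of length at most $m$. The language $M$ is
regular iff $\sim$ has finitely many classes. Both relations are definable for
words that \emph{end at the same position}. Indeed,
$X[x_1,y)\sim_{z-y}Y[x_2,y)$ holds iff
\[
\In(X',x_1,z')\leftrightarrow\In(Y',x_2,z')
\]
for all $z'\in[y,z]$ and all $X',Y'$ that agree with $X,Y$, respectively, before
$y$, and with each other from $y$ on. Omitting the bound $z$ defines $\sim$.

\subsection{Non-regular languages}

\begin{lemma}\label{lem:add}
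There is a sentence that holds iff $M$ is not regular. There are formulas that
define addition and multiplication whenever $M$ is not regular.
\end{lemma}

\begin{proof}
Let $f(n)$ be the least $m\geq1$ such that $u\sim_mv$ implies $u\sim v$ for all
words $u,v$ of length at most $n$. The function $f$ is nondecreasing. It is
bounded if $M$ is regular. Conversely, if it is bounded by $m$, then $\sim$ equals
$\sim_m$, which has finitely many classes. The relation $z-y=f(y-x)$ is
definable, because the words of length at most $y-x$ are those that can be
written from a position in $[x,y]$ up to $y$.

Put $\lambda_0=0$, $\lambda_{i+1}=\lambda_i+f(\lambda_i)$, and
$\Lambda=\{\lambda_i\mid i\in\N\}$. The relation $y-x\in\Lambda$ is definable: it
says that $y$ lies in every subset of $[x,\infty)$ that contains $x$ and is closed
under $z\mapsto z+f(z-x)$. The gaps of $\Lambda$ are bounded if $M$ is regular, and
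tend to infinity otherwise.

We use the gaps to translate intervals. Let $\Step(x,x',y,y')$ say that
$x\leq x'<y\leq y'$ and
\begin{enumerate}
\item $y-x\in\Lambda$ and $y'-x'\in\Lambda$;
\item $y-z\notin\Lambda$ for all $z\in(x,x']$;
\item $z-x\notin\Lambda$ for all $z\in(y,y']$.
\end{enumerate}
By 2 and 3, the only element of $\Lambda$ in $[y-x',y'-x]$ is $y-x$. This range
contains $y'-x'$, so $y'-x'=y-x$. Hence $\Step$ implies $y'-y=x'-x$.

Suppose $M$ is not regular, and let $\ell\in\N$. Some $\lambda\in\Lambda$ exceeds
$\ell$ and has no other element of $\Lambda$ within distance $\ell$. For this
$\lambda$,
\begin{equation}\label{eq:step}
\Step(x,\;x+\ell,\;x+\lambda,\;x+\lambda+\ell)\qquad\text{holds for every }x .
\end{equation}
If $M$ is regular, condition 3 excludes steps between intervals longer than the
largest gap. Therefore $\forall x'\,\exists y\,\exists y'.\,\Step(0,x',y,y')$ holds
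iff $M$ is not regular.

Now assume that $M$ is not regular. A \emph{link} from $[x,x']$ to $[y,y']$ means
that $\Step(x,x',y,y')$ or $\Step(x,x',y-1,y'-1)$ holds. The intervals in a finite
chain of links are disjoint and increasing. The chain is therefore determined by
its sets of left and right endpoints, and reachability by zero or more links is
definable.

Two intervals have the same length iff some interval is reachable from both. One
direction holds because links preserve length. For the other, consider
$[x,x+\ell]$ and $[x+d,x+d+\ell]$, and take $\lambda$ as in~\eqref{eq:step}. Move
the first interval $d$ times by $\lambda+1$ and the second $d$ times by $\lambda$.
They then coincide.

Thus equality of lengths is definable, and $x+y=z$ says that $x\leq z$ and that
$[0,y]$ and $[x,z]$ have the same length. Multiplication is obtained as usual.
The multiples of $x$ form the least set that contains $0$ and is closed under
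adding $x$. Divisibility defines $\mathrm{lcm}(x,x+1)=x^2+x$, and
$2xy=(x+y)^2-x^2-y^2$.
\end{proof}

\subsection{Regular languages}

For regular $M$, let $D\geq1$ be the least $d$ such that every word of length $d$
is $\sim$-equivalent to a shorter word. As $\sim$ is a right congruence, every word
is equivalent to one of length less than $D$. So $M$ has a DFA with at most
$|\Gamma|^D$ states. Put $r_0=D$ and $r_{j+1}=r_j2^{r_j}$.

\begin{lemma}\label{lem:ruler}
For each $j$, there is a formula that defines $y-x=r_j$ whenever $M$ is regular.
\end{lemma}

\begin{proof}
We have $y-x=D$ iff $y$ is the least position after $x$ such that for every $X$
there are $Y$ and $x'\in(x,y]$ with $X[x,y)\sim Y[x',y)$.

Given the formula for $r=r_j$, we say that $[x,y)$ is divided into blocks of
length $r$ that count from $0$ to $2^r-1$ in binary. Precisely, there is a set
$B\subseteq[x,y]$ of block boundaries that contains $x$ and $y$, where $x<y$, and
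whose consecutive elements have distance $r$. There is also a set $C$ of bits such
that
\begin{itemize}
\item the first block is disjoint from $C$;
\item the last block, and no other, is contained in $C$;
\item for $p$ in any block but the last, $p+r\in C$ iff exactly one of the
following holds: $p\in C$, or all positions before $p$ in its block are in $C$.
\end{itemize}
Such sets exist iff $y-x=r2^r$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mso}]
By the first part of Lemma~\ref{lem:add}, it suffices to give one sentence that is
correct for non-regular $M$ and one that is correct for regular $M$.

For non-regular $M$, Lemma~\ref{lem:add} and the set quantifiers provide all of
second-order arithmetic. A number $c$ codes a word of $M$ iff there are $X$ and $y$
such that $\In(X,0,y)$ holds and $X[0,y)$ has code $c$. The last condition is
arithmetical in $X$. We substitute this formula into the definition of
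$\mathcal M$.

For regular $M$, consider the following Turing machine with oracle $M$ and input
$1^D$. It computes $n=|\Gamma|^D$, queries all words of length at most $n^2$, and
searches for a DFA with at most $n$ states that agrees with the answers. Such a
DFA exists. It accepts $M$, because two inequivalent DFAs with at most $n$ states
differ on a word of length at most $n^2$. The machine then runs the algorithm for
$\mathcal M$ on this DFA. Its space is elementary in $D$. Hence there is one $j$
such that it uses fewer than $r_j$ cells for every regular $M$.

We may assume a single tape, with a track on which queries are written starting
at the first cell. The sentence guesses a finite sequence of configurations in
consecutive blocks of length $r_j$. It checks, using the formula for $r_0$, that
the first is the initial configuration on $1^D$, and it checks that the last is
accepting. It also checks that each configuration follows from its predecessor.
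The content of position $p+r_j$ is determined by the contents of $p$ and its
neighbors in the same block and, in a query step, by the oracle's answer. That
answer is $\In(X,x,y)$, where $X$ holds the query track, $x$ is the start of the
block, and $y$ is the end of the query. All of this is expressible by
Lemma~\ref{lem:ruler}.
\end{proof}

\section{Expressive Completeness}\label{sect:complete}

To apply Theorem~\ref{thm:mso}, we describe the $\equiv_k$-class of a system by a
language. We need this language to be regular exactly when the class contains a
finite system, and we need to query it at branching depth $k$.

\subsection{Tests}

Let $\Gamma_0=\Test_0=\Sigma$. For $k\geq1$, let $\Gamma_k$ extend $\Gamma_{k-1}$
by four new letters $\go_k$, $+_k$, $-_k$, $\fin_k$, and put
\[
\Test_k=\bigl(\{\go_k\}\;\cup\;\{+_k,-_k\}\cdot\Test_{k-1}\bigr)^*\;\fin_k .
\]
This language is regular and prefix-free. A state satisfies $a\in\Test_0$ if its
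label is $a$. For $w\in\Test_{k-1}$, it satisfies the \emph{literal} $+_kw$ if it
satisfies $w$, and the literal $-_kw$ if it does not. A word of $\Test_k$ has the
form
\[
C_0\,\go_k\,C_1\,\go_k\cdots\go_k\,C_m\,\fin_k ,
\]
where each $C_i$ is a possibly empty string of literals. A state $s$ satisfies
this test if there is a finite path $s=v_0,\dots,v_m$ on which each $v_i$ satisfies
all literals of $C_i$. Let $\Thy_k(s)\subseteq\Test_k$ be the set of tests that $s$
satisfies, and let $\Thy_k(K)=\Thy_k(s_0)$. The next lemma is a Hennessy--Milner
argument~\cite{HM}.

\begin{lemma}\label{lem:tests}
$s\equiv_kt$ iff $\Thy_k(s)=\Thy_k(t)$.
\end{lemma}

\begin{proof}
The case $k=0$ is clear. Assume the lemma for $k-1$. The truth of a literal then
depends only on the $\equiv_{k-1}$-class, so $\Seq_{k-1}(s)$ determines $\Thy_k(s)$.

Given a state $v$ and a finite set $F$ of states, choose for each member of $F$
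that is not $\equiv_{k-1}$-equivalent to $v$ a literal that it violates and $v$
satisfies. We say that the resulting string \emph{isolates the class of $v$ in
$F$}. Suppose that $\Thy_k(s)=\Thy_k(t)$, and let $v_0v_1\dots$ be a path from $s$.
Let $C_i$ isolate the class of $v_i$ among the finitely many states reachable from
$t$ in $i$ steps. Every test $C_0\go_k\cdots\go_kC_m\fin_k$ holds at $s$, and hence
at $t$. By K\"onig's lemma, some path from $t$ has the same $\equiv_{k-1}$-classes
as $v_0v_1\dots$. By symmetry, $s\equiv_kt$.
\end{proof}

\begin{lemma}\label{lem:finite}
Fix $k\geq1$.
\begin{enumerate}
\item For finite $K$, a DFA for $\Thy_k(K)$ is computable in elementary time.
\item For any system $K$, if $\Thy_k(K)$ has a DFA with $n$ states, then $K$ is
$\equiv_k$-equivalent to a system with at most $n$ states.
\end{enumerate}
\end{lemma}

\begin{proof}
1. Suppose we have DFAs for all $\Thy_{k-1}(s)$; for $k=1$ these are trivial. A
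nondeterministic automaton keeps a state $s$ of $K$. On $\go_k$ it passes to a
successor, and on $\fin_k$ it enters a final state without transitions. On $+_k$
or $-_k$ it enters a copy of a DFA for $\Thy_{k-1}(s)$ or
$\Test_{k-1}\setminus\Thy_{k-1}(s)$, respectively, from whose accepting states it
returns to $s$. Determinization costs one exponential per level.

2. We determinize $K$ with respect to $\equiv_{k-1}$. The system $K^d$ has initial
state $\{s_0\}$, and the successors of $V$ are the nonempty intersections of
$\delta(V)$ with the $\equiv_{k-1}$-classes. We keep only reachable states. Each is
a finite set within one class, and receives the common label of its members.

Every path of $K$ from a member of $V$ runs inside a path of $K^d$ from $V$.
Conversely, on a path $V_0V_1\dots$ of $K^d$, every member of $V_{i+1}$ has a
predecessor in $V_i$. By K\"onig's lemma, some path of $K$ runs inside it.

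We claim that each $V$ is $\equiv_j$-equivalent to its members for all
$j\leq k-1$. This holds for $j=0$. If it holds for $j$, the correspondence of paths
gives
\[
\Seq_j(V)=\bigcup_{s\in V}\Seq_j(s).
\]
For $j<k-1$ the sets in the union are equal, and the claim follows for $j+1$. For
$j=k-1$ the equation shows that $K^d\equiv_kK$ and that
$\Thy_k(V)=\bigcup_{s\in V}\Thy_k(s)$.

Let $\{s_0\}=V_0,\dots,V_m=V$ be a finite path of $K^d$. For $1\leq i\leq m$, let
$C_i$ isolate the class of the members of $V_i$ in $\delta(V_{i-1})$, and put
$u=\go_kC_1\cdots\go_kC_m$. The finite paths from $s_0$ that match $u$ end exactly
in the members of $V$. Hence
\[
\{w\mid uw\in\Thy_k(K)\}=\Thy_k(V).
\]
There are at most $n$ such languages. By Lemma~\ref{lem:tests}, the states of
$K^d$ fall into at most $n$ classes of $\equiv_k$.

Finally, $\equiv_k$ is a bisimulation on $K^d$. A state $V$ has at most one
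successor $V'$ in a given $\equiv_{k-1}$-class $c$. The set $\Seq_{k-1}(V')$
consists of the tails of those sequences in $\Seq_{k-1}(V)$ whose second entry is
$c$. So the $\equiv_k$-class of $V$ determines its label and the $\equiv_k$-classes
of its successors. The quotient of $K^d$ by $\equiv_k$ is the required system.
\end{proof}

\subsection{Evaluating tests in HyperCTL}

A stuttering path can wait in a state while a test is read from the free
propositions. This gives a single formula that evaluates all tests of a given
level.

\begin{lemma}\label{lem:eval}
Let $k\geq1$. From an \textup{MSO[$\In$]} sentence $\Phi$ over $\Gamma_k$ one can
compute a HyperCTL specification $\varphi$ of branching depth $k$ such that
$K\st\models\varphi$ iff $\Thy_k(K)\models\Phi$, for every system $K$.
\end{lemma}

\begin{proof}
Represent each set variable $Z$ by a path variable $\pi_Z$ and a free proposition
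$q$, and write $Z$ for $q_{\pi_Z}$. A position variable $x$ is a set that satisfies
$\neg x\U(x\wedge\Next\Box\neg x)$. The atoms $x\in Z$ and $x<y$ become
$\Diamond(x\wedge Z)$ and $\Diamond(x\wedge\Next\Diamond y)$. All quantifiers
introduced in this way are evaluated at time $0$. For a word variable $X$, the
Boolean formula $X=a$ says that its present letter is $a$.

It remains to translate $\In(X,x,y)$. With new path variables $\pi_1,\dots,\pi_k$,
define for $1\leq j\leq k$
\begin{align*}
\sat_0&=\textstyle\bigvee_{a\in\Sigma}\bigl(X=a\wedge[a]_{\pi_1}\bigr),\\
\run_j&=\Bigl(\bigl(\Next\move_{\pi_j}\leftrightarrow X=\go_j\bigr)
 \wedge\bigl(X={+_j}\to\Next\sat_{j-1}\bigr)\\
&\qquad\wedge\bigl(X={-_j}\to\Next\neg\sat_{j-1}\bigr)\Bigr)\U\bigl(X=\fin_j\bigr),\\
\sat_j&=\exists\pi_j.\ \run_j .
\end{align*}
Then $\run_j\in T_{j-1}$ and $\sat_j\in Q_j$.

Suppose that $X$, read from the present time, begins with $w\in\Test_j$, and that
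the current state is $(s,b)$. We claim that $\sat_j$ holds iff $s$ satisfies $w$.
This is clear for $j=0$, where the most recent path is $\pi_1$. For $j\geq1$, the
only occurrence of $\fin_j$ in $w$ is its last letter. So $\run_j$ imposes its three
conjuncts at the earlier positions of $w$ and imposes nothing else. The first
conjunct makes $\pi_j$ take a step of $K$ after each $\go_j$, and stutter after the
other letters. The choices of $\pi_j$ thus yield exactly the finite paths
$s=v_0,\dots,v_m$ of $K$, with $\pi_j$ resting in $v_i$ while $C_i$ is read. One
position after a sign in $C_i$, the test of that literal begins, and $\pi_j$ is
still in $v_i$. By induction, the other two conjuncts say that $v_i$ satisfies the
literal. This proves the claim.

We translate $\In(X,x,y)$ as the conjunction of the MSO-definable condition
$X[x,y)\in\Test_k$ and
\[
\exists\pi_k.\ (\neg\Next\move_{\pi_k})\U(x\wedge\run_k).
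\]
Here $\pi_k$ waits in $s_0$ until time $x$, and then evaluates the test as above.
The whole translation lies in $Q_k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, (c) implies (a)]
Put $\mathcal M=\{\Thy_k(K)\mid K\in P\}$. By invariance and
Lemma~\ref{lem:tests}, we have $K\in P$ iff $\Thy_k(K)\in\mathcal M$. The relation
$M=\Thy_k(K)$ is arithmetical in the codes of $M$ and $K$, so $\mathcal M$ is
definable in second-order arithmetic.

Given a DFA with $n$ states, enumerate the systems $K'$ with at most $n$ states.
Accept if, for one of them, $K'\in P$ and $\Thy_k(K')$ is the language of the DFA.
This takes elementary time by Lemma~\ref{lem:finite}(1). It decides membership in
$\mathcal M$ by Lemma~\ref{lem:finite}(2) and invariance.

Theorem~\ref{thm:mso} now gives a sentence that defines $\mathcal M$, and
Lemma~\ref{lem:eval} turns it into the required specification.
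\end{proof}

If only finite systems matter, the condition on arithmetic disappears.

\begin{corollary}
A class of finite systems is expressible at branching depth $k\geq1$, on the
stuttering extensions of finite systems, iff it is elementary and invariant under
$\equiv_k$ among finite systems.
\end{corollary}

\begin{proof}
Necessity is as before. Conversely, close the class under $\equiv_k$ among all
systems. This adds no finite system. The closure is analytical, since a system
belongs to it iff it satisfies the same tests as some finite member.
\end{proof}

\subsection{Strictness}

\begin{theorem}\label{thm:strict}
On stuttering extensions of finite systems, branching depth $k+1$ is strictly more
expressive than depth $k$, for every $k\geq1$. No depth expresses that the
underlying system satisfies $\mu Z.\ p\vee\mathsf{EX}\,\mathsf{AX}\,Z$, that is,
that the first player wins the alternating game of reaching $p\in\AP$.
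\end{theorem}

\begin{proof}
Write $\langle v_1,\dots,v_m\rangle$ for a state with empty label and successors
$v_1,\dots,v_m$. Two such states whose successors meet the same $\equiv_j$-classes
are $\equiv_j$-equivalent, by induction on $j$. Let $\top$ and $l_0$ be self-loops
labeled $\{p\}$ and $\emptyset$, respectively, and put
\[
w_0=\langle\langle\top\rangle\rangle,\qquad
w_{k+1}=\langle\langle w_k\rangle,\langle l_k\rangle\rangle,\qquad
l_{k+1}=\langle\langle w_k,l_k\rangle\rangle .
\]
Every $w_k$ satisfies the fixpoint formula, and no $l_k$ does.

We show that $w_k\equiv_kl_k$ and $w_k\not\equiv_{k+1}l_k$. This is clear for
$k=0$; assume it for $k$. The states $\langle w_k\rangle$, $\langle l_k\rangle$,
and $\langle w_k,l_k\rangle$ lie in one $\equiv_k$-class $c'$, so $w_{k+1}$ and
$l_{k+1}$ lie in one $\equiv_k$-class $c$. For both, $\Seq_k$ equals
$c\,c'\,(\Seq_k(w_k)\cup\Seq_k(l_k))$. Thus $w_{k+1}\equiv_{k+1}l_{k+1}$. On the
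other hand, $\langle w_k\rangle\not\equiv_{k+1}\langle l_k\rangle$, while $l_{k+1}$
has only one successor. Thus $w_{k+1}\not\equiv_{k+2}l_{k+1}$.

So the game property is not invariant under any $\equiv_k$. The property of being
$\equiv_{k+1}$-equivalent to $w_k$ is analytical and elementary by
Lemmas~\ref{lem:tests} and~\ref{lem:finite}. It is therefore expressible at depth
$k+1$, and it is not invariant under $\equiv_k$.
\end{proof}

\section{Systems Without Stutter Steps}\label{sect:sync}

Completeness needs some assumption on the systems. On a system with a single path,
a HyperCTL specification states an $\omega$-regular condition on the trace. It
cannot say that the trace has the form $\{p\}^n\emptyset^n\{p\}^\omega$. For
linear-time properties, however, much less than stuttering is enough.

The system $K\id$ is $K$ with a \emph{delayed start}. It has one new state $\iota$,
which is initial, is labeled by a new proposition $\idle$, and has the successors
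$\iota$ and $s_0$. The system $K\rs$ has in addition a \emph{reset} transition from
every state to $\iota$. In neither system can a running execution be paused.

\begin{theorem}\label{thm:linear}
For a property $P$ of finitely branching systems, the following are equivalent.
\begin{enumerate}
\item[(a)] $P$ is invariant under trace equivalence, analytical, and elementary.
\item[(b)] For some HyperCTL specification $\varphi$ of branching depth $1$ and all
$K$, we have $K\in P$ iff $K\id\models\varphi$.
\item[(c)] For some HyperLTL sentence $\varphi$ and all $K$, we have $K\in P$ iff
$K\rs\models\varphi$.
\end{enumerate}
\end{theorem}

\begin{proof}
The traces of $K$ determine those of $K\id$ and $K\rs$. So (b) and (c) each imply
(a), as in Section~\ref{sect:spectrum}.

Assume (a). Let $\Pref(K)\subseteq\Sigma^*$ be the set of finite prefixes of
traces, which determines the traces by K\"onig's lemma. The class
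$\mathcal M=\{\Pref(K)\mid K\in P\}$ is definable in second-order arithmetic. Given
a DFA, reject unless its language $M$ is prefix-closed, has exactly one word of
length one, and contains a proper extension of each of its words. Otherwise
$M=\Pref(K')$ for a finite system $K'$. Its states are the pairs $(z,a)$, labeled
$a$, such that some word of $M$ ending in $a$ leads the DFA to $z$, and its
transitions are those of the DFA. Accept iff $K'\in P$. Theorem~\ref{thm:mso}
therefore applies to $\mathcal M$.

We translate the resulting sentence as in Lemma~\ref{lem:eval}, except that
$\In(X,x,y)$ becomes
\[
\exists\pi.\ \Diamond\Bigl(x\wedge\idle_\pi\wedge
\Bigl(\bigl(\Next\neg\idle_\pi\wedge
\textstyle\bigvee_{a\in\Sigma}(X=a\wedge\Next[a]_\pi)\bigr)\U y\Bigr)\Bigr).
\]
This says that some path is in $\iota$ at time $x$ and then produces $X[x,y)$ inside
$K$. It is correct on both $K\id$ and $K\rs$, which proves (b). On $K\rs$, the
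values of $\idle$ after time $0$ are arbitrary. We can thus replace each $q_{\pi_Z}$
by $\Next\idle_{\pi_Z}$ and pass to prenex form, which proves (c).
\end{proof}

Here linear and branching time differ. The following theorem is proved by a
counting argument in Appendix~\ref{app:idle}.

\begin{theorem}\label{thm:idle}
There is an analytical and elementary property, invariant under $\equiv_2$, that no
HyperCTL specification of any branching depth expresses on the systems $K\id$, even
for finite $K$.
\end{theorem}

Theorem~\ref{thm:main} implies that, on stuttering extensions, a specification that
defines a $\equiv_k$-invariant property can be rewritten at depth $k$. For $k=1$,
this survives on unmodified systems. The result is a counterpart for
hyperproperties of the theorem of Clarke and Draghicescu on the linear-time
formulas of CTL*~\cite{CD}. Its proof is in Appendix~\ref{app:collapse}.

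\begin{theorem}\label{thm:collapse}
For every HyperCTL* specification $\varphi$ there is a HyperLTL sentence $\varphi'$
that is equivalent to it on all deterministic systems. If $\varphi$ is invariant
under trace equivalence on finite systems, or on all finitely branching systems,
then $\varphi$ and $\varphi'$ are equivalent on that class.
\end{theorem}

\section{Applications}\label{sect:apps}

\subsection{Quantitative Information Flow}

Let $N_n$ be the number of distinct output sequences of length $n$. For a program
whose outputs are determined by its secret inputs, $\log_2N_n$ is the maximal
min-entropy leakage in $n$ steps~\cite{Smith}. The formula of~\cite{FRS13} bounds the
total leakage by a constant. For a system that runs forever, it is natural to bound
the \emph{rate} instead, and to require
\[
\limsup_{n\to\infty}\tfrac1n\log_2N_n\;\leq\;r
\]
for a fixed rational $r$. This property is trace-invariant and analytical. On a
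finite system, we determinize the output language and compare the spectral radius
of the graph of reachable nonempty subsets with $2^r$. This takes elementary time.
Hence one HyperLTL sentence expresses the bound for all finitely branching systems
with stutter steps, and another does so for those with resets.

\subsection{Coding Theory}

The Hamming distance formulas of~\cite{FRS13} count up to a constant. A \emph{tree
code}~\cite{Schulman} has a distance that grows with time. If the inputs of two
traces first differ at position $i$, their outputs must differ in at least
$r(n-i+1)$ positions of $[i,n]$, for every $n\geq i$. For rational $r$, this
property is trace-invariant and analytical. On finite systems it is a shortest-path
problem in the self-product, with weight $1-r$ where the outputs differ and $-r$
where they agree. So it, too, is expressible in HyperLTL for all finitely branching
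encoders with stutter steps or with resets.

\subsection{Compositionality}

\begin{corollary}
Let $k\geq1$, and let $F$ be an operation on systems that preserves $\equiv_k$, is
definable in second-order arithmetic, and maps finite systems to finite systems in
elementary time. For each specification $\varphi$ of branching depth $k$ there is a
specification $\varphi_F$ of branching depth $k$ such that $F(K)\st\models\varphi$
iff $K\st\models\varphi_F$, for all systems $K$.
\end{corollary}

\begin{proof}
The property $\{K\mid F(K)\st\models\varphi\}$ satisfies
Theorem~\ref{thm:main}(c).
\end{proof}

For example, a HyperLTL requirement on the interleaving of two copies of a component
is equivalent to a HyperLTL requirement on the component, both being read on
stuttering extensions.

\subsection{Model Checking Infinite-State Systems}

\begin{corollary}
Let $K$ be a finitely branching system and $k\geq1$. If $K$ is
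$\equiv_k$-equivalent to a finite system, the set of specifications of branching
depth $k$ that hold in $K\st$ is decidable. Otherwise, truth in second-order
arithmetic reduces to it. For $k=1$, the same dichotomy holds for the HyperLTL
sentences true in $K\rs$.
\end{corollary}

\begin{proof}
In the first case, check the finite system. In the second, $\Thy_k(K)$ is not regular
by Lemma~\ref{lem:finite}(2), and Lemmas~\ref{lem:add} and~\ref{lem:eval} give the
reduction. For $K\rs$, use $\Pref(K)$ and the proof of Theorem~\ref{thm:linear}.
\end{proof}

\section{Conclusions and Open Problems}\label{sect:concl}

On finitely branching systems with stutter steps, each level of HyperCTL expresses
every property that its invariance, its semantics, and its model checking algorithm
permit. In this setting, the thesis of~\cite{FRS13} that path quantifiers subsume
other operators holds in general. An extension can define a new property only by
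leaving second-order arithmetic, by losing elementary model checking for some
formula, or by violating every equivalence $\equiv_k$, as games do.

The formulas we construct simulate Turing machines and are not meant for use in a
model checker. We have not determined the least alternation depth that a property
needs, so the question of efficient fragments is not settled here. We also leave open
whether resets suffice for branching-time completeness, and what happens under
infinite branching, where finite tests no longer determine the behavior.

\appendix

\section{A Delayed Start Does Not Suffice for Branching Time}\label{app:idle}

\begin{proof}[Proof of Theorem~\ref{thm:idle}]
Let $P$ say that the successors of the initial state fall into an even number of
trace equivalence classes. This property is analytical, elementary, and invariant
under $\equiv_2$.

For $n\geq1$ and nonempty $A\subseteq\Sigma^n$, let $D_A$ be a finite deterministic
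system whose traces are the words $\emptyset\,w\,\emptyset^\omega$ with $w\in A$.
For a nonempty family $\mathcal A$ of such sets, let $K_{\mathcal A}$ have an
initial state $s_0$ with empty label, whose successors are the initial states of
the $D_A$ with $A\in\mathcal A$. Then $K_{\mathcal A}\in P$ iff $|\mathcal A|$ is
even.

Fix a specification $\varphi$ whose bound variables are distinct. Consider a
subformula $\theta=\exists\pi.\psi$, and let $\theta_1,\dots,\theta_m$ be the
maximal subformulas of $\psi$ that begin with a quantifier. A \emph{record} for
$\theta$ is an infinite word. Each of its letters consists of $m$ bits and a
valuation of the propositions for every path variable in scope in $\psi$. Let
$R_{\theta,A}$ be the set of records in which $\pi$ follows a trace of $D_A$ and the
bits give, at every position, the truth values of $\theta_1,\dots,\theta_m$ with
$\pi$ as the most recent path. This is well defined, because a trace of $D_A$
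determines its path, and the other paths matter only through their valuations. Put
$R_{\theta,\mathcal A}=\bigcup_{A\in\mathcal A}R_{\theta,A}$.

\emph{The truth of $\varphi$ in $K_{\mathcal A}\id$ depends only on the sets
$R_{\theta,\mathcal A}$.} We show this by induction for each $\theta$, evaluated in
$\iota$ or $s_0$ with given valuations of the outer paths. The formula $\theta$ holds
iff these valuations extend to a record such that
\begin{itemize}
\item $\psi$ holds when each $\theta_i$ is read from its bit;
\item the track of $\pi$ either describes a path that stays in $\iota$ forever, or
begins with a finite path from the current state to $s_0$, after which the rest of
the record lies in $R_{\theta,\mathcal A}$;
\item the bits are correct while $\pi$ is in $\iota$ or $s_0$.
\end{itemize}
The last condition is covered by the induction hypothesis.

\emph{For each $\theta$ and $n$, the records can be partitioned into $2^{O(n)}$
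classes so that every $R_{\theta,A}$ is a union of classes.} Inside $D_A$, a path
quantifier ranges over the traces that agree with the most recent one up to the
present position, with arbitrary free propositions. Hence $R_{\theta,A}$ is defined
by an MSO formula, independent of $n$ and $A$, with two additional predicates. One
marks position $n$, and the other says that a word variable spells a member of $A$
at positions $1,\dots,n$. Let $\rho$ be the quantifier rank of this formula.

Suppose two records agree at positions $0,\dots,n$, and their remaining suffixes
satisfy the same MSO sentences of rank $\rho$. Then Duplicator wins the $\rho$-round
MSO game on them, by copying moves on the prefix and following a winning strategy on
the suffixes. The additional predicates are preserved, since they concern only the
prefix. So both records lie in $R_{\theta,A}$, or neither does. There are $2^{O(n)}$
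prefixes and a constant number of types of rank $\rho$, which gives the partition.

Now build up $\mathcal A$ by adding the $2^{|\Sigma|^n}-1$ nonempty subsets of
$\Sigma^n$ one at a time. The sets $R_{\theta,\mathcal A}$ only grow, so they change
at most $2^{O(n)}$ times in total. For large $n$, some addition to a nonempty family
changes none of them. It changes the parity of $|\mathcal A|$ but not the truth of
$\varphi$. Hence $\varphi$ does not express $P$.
\end{proof}

\section{The Trace-Invariant Fragment of HyperCTL*}\label{app:collapse}

\begin{proof}[Proof of Theorem~\ref{thm:collapse}]
In a deterministic system we identify paths with traces. A nested quantifier at time
$i$ ranges over the traces that agree with the most recent trace on $[0,i]$.

Call $0$, $\infty$, and every position at which two traces first differ an
\emph{anchor}. For $i\in\N$, let $i^+$ be the least anchor greater than $i$. Two
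traces that agree on $[0,i]$ agree on $[0,i^+)$.

\emph{Anchored formulas} have variables for traces and for anchors. Their atoms are
first-order formulas over $(\N\cup\{\infty\},<)$, with unary predicates for the
propositions on the trace variables, whose free position variables denote anchors.
They are closed under Boolean connectives and quantification over traces and anchors.

Every anchored sentence is equivalent to a HyperLTL sentence. We treat the anchor $0$
by a case distinction, and represent any other anchor by a pair of traces that first
differ there, with equal traces representing $\infty$. Each atom then becomes a
first-order sentence about a tuple of traces, from which the extra point $\infty$ is
eliminated by another case distinction. Such a sentence is equivalent to an LTL
formula evaluated at time $0$~\cite{Kamp,GPSS}.

A \emph{normal form} is a statement about traces $\bar t$ and a time $i$ of the shape
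\[
\bigvee_m\ \alpha_m(\bar t\,[i,i^+))\wedge\beta_m(\bar t,i^+),
\]
where the disjunction is finite, $\alpha_m$ is a first-order sentence about the
segment of $\bar t$ on $[i,i^+)$, and $\beta_m$ is anchored. Normal forms are closed
under Boolean connectives. Evaluated at a finite anchor $j$, a normal form is an
anchored formula, because $j^+$ is definable by quantification over anchors. We show
that every formula in the scope of a quantifier has a normal form. This is clear for
atoms.

For $\exists\pi'.\psi$, the new trace $t'$ ranges over the traces that agree with the
most recent trace $t$ before $i^+$. In the normal form of $\psi$, we replace $t'$ by
$t$ in each $\alpha_m$. We replace $\beta_m$ by the anchored formula stating that some
$t'$ agrees with $t$ before $i^+$ and satisfies $\beta_m$.

For the temporal operators, let $\psi_1$ and $\psi_2$ have normal forms, and consider
the statements
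\begin{align*}
\mathit{Next}(i)&:\ i+1<i^+\text{ and $\psi_1$ holds at $i+1$},\\
\mathit{All}(i)&:\ \text{$\psi_1$ holds throughout $[i,i^+)$},\\
\mathit{Hit}(i)&:\ \text{$\psi_2$ holds at some $h\in[i,i^+)$ and $\psi_1$ holds
throughout $[i,h)$}.
\end{align*}
All $h\in[i,i^+)$ have $h^+=i^+$. Once the truth values of the anchored parts of
$\psi_1$ and $\psi_2$ at $i^+$ are fixed, each statement is therefore a first-order
property of the segment. So all three have normal forms.

Now $\Next\psi_1$ holds at $i$ iff $\mathit{Next}(i)$ holds, or the segment has length
one and $\psi_1$ holds at the anchor $i^+$. Likewise, $\psi_1\U\psi_2$ holds at $i$
iff $\mathit{Hit}(i)$ holds, or $\mathit{All}(i)$ holds and there is a finite anchor
$j\geq i^+$ with $\mathit{Hit}(j)$ and with $\mathit{All}(j')$ for all anchors
$j'\in[i^+,j)$. The conditions at anchors are anchored formulas, so we again obtain
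normal forms.

The outermost quantifiers of $\varphi$ range over all traces, and their bodies are
evaluated at the anchor $0$. So $\varphi$ is equivalent on deterministic systems to an
anchored sentence, and hence to a HyperLTL sentence $\varphi'$.

Finally, every system is trace equivalent to its subset construction, which is
deterministic, and is finite if the system is. Since $\varphi'$ depends only on the
traces, the second statement of the theorem follows.
\end{proof}

\end{document}
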